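# A Sharp Sweep Threshold for U-Shaped Annealing Success Histograms on Unbalanced Complete Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract.* On Ising instances with random ±1 couplings, histograms of ground state success probabilities have been found to be bimodal for a D-Wave device and unimodal for simulated annealing. Wang, Wu and Zou (2016) supported this contrast with statistical tests, and asked what causes it and how it depends on the number of sweeps. We answer both questions for independent ±1 couplings on the complete bipartite graph $K_{k,N}$, where $k\ge5$ is fixed, $k$ and $N$ are odd, and $N\to\infty$. For closed-system quantum annealing with annealing time between a fixed power of $N$ and $e^{o(N)}$, the success probability converges in distribution to a nondegenerate Bernoulli variable. For simulated annealing with $R$ sweeps, $N^6\le R\le e^{o(N)}$, and inverse temperature increasing linearly to a value in $[\log N,N]$, we find the limit law as a function of $\kappa=\lim N^{-1/2}\log R$. It is a point mass at $2^{1-k}$ when $\kappa=0$. When $\kappa=\infty$, the two methods have asymptotically the same output on each typical instance, and no test based on fixed numbers of instances and runs can separate them. For heat-bath sweeps that update the large side of the graph first, we prove that no temperature schedule produces a mode near one within $e^{o(\sqrt N)}$ sweeps.

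*Key words and phrases:* Quantum annealing, simulated annealing, Ising model, ground state success probability, bimodality, zero–one law, lower bound.

## 1. INTRODUCTION

An annealer is commonly tested by drawing many Ising instances at random, running it repeatedly on each, and recording how often it finds a ground state. With independent ±1 couplings, Boixo et al. (2014) found that a D-Wave device splits the instances into easy and hard ones, so that the histogram of success probabilities has two modes. Simulated annealing (SA) gave one mode for every schedule and running time they tried. They attributed the hard instances to avoided level crossings. Smolin and Smith (2014) and Shin et al. (2014) then obtained bimodal histograms from classical rotor models.

Wang, Wu and Zou (2016) replaced visual comparison by formal tests. They found statistical support for these shape patterns, rejected equality of the success probabilities of the device and three Markov chain Monte Carlo (MCMC) annealers, and related the U-shape to the Hamming distance between ground states and excited states. Their open problems include the cause of the patterns and the relation between patterns and sweeps. It is natural to ask how far these findings can be strengthened. Can the contrast between quantum annealing (QA) and SA be proved for independent ±1 couplings? If so, does it persist for every number of sweeps?

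Earlier theory addresses different questions. Farhi, Goldstone and Gutmann (2002) and Crosson and Harrow (2016) separate quantum or simulated quantum annealing from SA on designed cost functions, and Cain et al. (2023) compare the methods on star graphs. Song et al. (2021) bound the success probability of QA from below in terms of spectral quantities. None of these works gives its distribution over random instances. Closest to our mechanism is the physical analysis of Hopfield models by Knysh (2016). There, disorder fluctuations of order $\sqrt N$ select among valleys, and the transverse field can reorder the valleys. Failure through such reordering was also studied by Amin and Choi (2009). We know of no earlier proof of the bimodal and unimodal limits in one ensemble of independent couplings, or of a sweep threshold between them.

This paper gives such an example. We keep the independent ±1 couplings and zero external field of the experiments, and take a complete bipartite graph with $k$ vertices on one side and $N$ on the other. For fixed odd $k\ge5$, we show that polynomial annealing time suffices for QA to produce the extreme form of a U-shape, with all mass at zero and one. Linearly cooled SA with $R\ge N^6$ sweeps produces a single peak as long as $\log R\ll\sqrt N$. It produces the quantum histogram, with the same easy and hard instances, when $\sqrt N\ll\log R\ll N$. We find the limit law across the transition. For heat-bath sweeps, the lower bound on $R$ holds for every schedule. In this example, therefore, the observed contrast holds up to stretched exponential running times and then disappears.

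The rest of the paper is organized as follows. Section 2 describes the model and the annealing methods. Section 3 determines their outputs on a given instance. Section 4 derives the consequences for success probability data, and Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2. A BRIEF BACKGROUND ON THE MODEL

### 2.1 Notation and Instances

Throughout, $k\ge3$ is a fixed odd integer and $N\to\infty$ through odd integers. The graph has $k$ *hubs* with spins $v\in\{-1,1\}^k$ and $N$ *leaves* with spins $s\in\{-1,1\}^N$. Its Ising energy is

$$\mathbf H^c_I(v,s)=-\sum_{i=1}^k\sum_{j=1}^N J_{ij}v_is_j,\qquad J_{ij}\in\{-1,1\}.$$

In a *random instance* the $J_{ij}$ are independent and uniform. The local fields on leaf $j$ and hub $i$ are

$$h_j(v)=\sum_iJ_{ij}v_i,\qquad u_i(s)=\sum_jJ_{ij}s_j .$$

Both are odd, and hence nonzero. Define

$$L(v)=\sum_j|h_j(v)|,\qquad Q(v)=\sum_jh_j(v)^2,$$

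and let $v_L$ and $v_Q$ be maximizers of $L$ and $Q$. Given $v$, the unique configuration of least energy is

$$z(v)=\big(v,\operatorname{sign}h_1(v),\dots,\operatorname{sign}h_N(v)\big),$$

and its energy is $-L(v)$.

The *type* of leaf $j$ is the vector $(J_{1j},\dots,J_{kj})$. For $K\ge1$, call an instance *$K$-regular* if:

- each type occurs between $2^{-k}N-K\sqrt N$ and $2^{-k}N+K\sqrt N$ times;
- $Q(v_Q)-Q(v)\ge\sqrt N/K$ for $v\ne\pm v_Q$, and $L(v_L)-L(v)\ge\sqrt N/K$ for $v\neq\pm v_L$.

The ground states of such an instance are $\pm z(v_L)$. We show in Section A.4 that a random instance is $K$-regular with probability tending to one, as first $N$ and then $K$ tend to infinity.

### 2.2 Annealing Methods

QA starts in the ground state of $\mathbf H_X=-\sum\sigma^x$, where the sum runs over all $N+k$ qubits. The state evolves by

$$\mathrm i\,\phi'(t)=t_f\,\mathbf H_D(t)\phi(t),\qquad \mathbf H_D(t)=A(t)\mathbf H_X+B(t)\mathbf H^q_I,\qquad 0\le t\le1,$$

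where $t_f$ is the annealing time and $\mathbf H_I^q$ is diagonal with entries $\mathbf H_I^c$. All spins are measured at $t=1$.

The schedules do not depend on $N$ and have Lipschitz derivatives. We assume that $A$ is nonincreasing, $B$ is nondecreasing, $A(1)=B(0)=0$ and $A+B>0$. This covers the linear schedule and schedule (3.6) of Wang, Wu and Zou (2016).

SA starts from a uniformly random configuration and makes $R$ sweeps. Sweep $r$ visits every spin once, in a fixed order, at inverse temperature $\beta_r$. A flip that changes the energy by $\Delta$ is made with probability $\min(1,e^{-\beta_r\Delta})$ under the Metropolis rule, and with probability $1/(1+e^{\beta_r\Delta})$ under the heat-bath rule.

We write $p_{\rm QA}$ and $p_{\rm SA}$ for the probabilities of ending in a ground state, given the instance.

## 3. QUANTUM AND SIMULATED ANNEALING ON A GIVEN INSTANCE

### 3.1 Quantum Annealing

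The first theorem shows that QA maximizes $Q$, although the ground state maximizes $L$.

**THEOREM 1.** *There is a constant $C_0=C_0(k)$ with the following property. For every $K$ there is $c_K>0$ such that, for all large $N$, all $K$-regular instances and all $t_f>0$,*

$$P\big(\text{the output of QA is not }\pm z(v_Q)\big)\le N^{C_0}/t_f+t_fe^{-c_KN}.$$

Thus $p_{\rm QA}$ is close to the indicator of $\{v_Q=\pm v_L\}$ whenever

$$t_f\ge N^{C_0+1},\qquad \log t_f=o(N).\tag{3.1}$$

The reason is as follows. The valley with hub state $v$ has energy close to $-\sum_j(A^2+B^2h_j(v)^2)^{1/2}$. Tunneling between valleys stops while $B/A$ is still small. At that stage the valleys are ordered by $Q$, and their energy differences are only polynomially small. The system therefore settles in the valleys $\pm v_Q$, and stays there even if the order later changes.

### 3.2 Simulated Annealing

As in Wang, Wu and Zou (2016), let the temperature be proportional to $1/r$. We assume

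$$\beta_r=\frac{\beta_*r}{R},\quad \log N\le\beta_*\le N,\quad R\ge N^6,\quad \log R=o(N),\quad \frac{\log R}{\sqrt N}\to\kappa\in[0,\infty].\tag{3.2}$$

**THEOREM 2.** *Assume (3.2), with either update rule and any fixed order. For every $K$, uniformly over $K$-regular instances, the output of SA is within total variation distance $o(1)$ of $z(V)$, where*

$$P(V=v)=\nu_R(v)=\frac{R^{Q(v)/N}}{\sum_{v'}R^{Q(v')/N}}.$$

The hubs freeze when $N\beta^2$ reaches $2\log R$, and $\nu_R$ is essentially their equilibrium law at that moment. Since $Q$ varies by order $\sqrt N$, the transition occurs when $\log R$ has order $\sqrt N$.

### 3.3 A Lower Bound for All Schedules

The next theorem allows any number of sweeps and any temperatures. The temperatures need not be monotone, and may be chosen with full knowledge of the instance.

**THEOREM 3.** *Consider heat-bath sweeps that visit all leaves before the hubs. There is $C=C(k)$ such that, for every $K$, all large $N$, all $K$-regular instances, all $R\ge1$ and all deterministic $\beta_1,\dots,\beta_R\ge0$,*

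$$\max_v\big|P(\text{the final hub state is }v)-2^{-k}\big|\le\frac{CK\log(NR)}{\sqrt N}.$$

*In particular, $p_{\rm SA}\le2^{1-k}+2CK\log(NR)/\sqrt N$.*

Raising the success probability above $2^{1-k}$ by a fixed amount therefore takes $e^{\Omega(\sqrt N)}$ sweeps. By Theorem 2, the exponent $\sqrt N$ cannot be improved.

**REMARK 1.** For $k=3$ we have $|h_j|=(h_j^2+3)/4$, so $v_Q=\pm v_L$. Take $N$ disjoint copies of one $K$-regular instance. Both dynamics factor over the copies. QA with $t_f=N^{C_0+2}$ then finds a ground state with probability tending to one. The algorithm of Theorem 3 does so with probability at most $3^{-N}$, under every schedule with $\log R=o(\sqrt N)$.

## 4. STATISTICAL CONSEQUENCES FOR GROUND STATE SUCCESS PROBABILITY DATA

### 4.1 Shape Patterns

For $S\subset\{1,\dots,k\}$ write $v_S=\prod_{i\in S}v_i$. Define $c_2,c_4,\dots$ by the expansion

$$|v_1+\dots+v_k|=\sum_{|S|\text{ even}}c_{|S|}v_S .$$

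For example, $c_2=3/8$ and $c_4=-1/8$ when $k=5$. Let the $g_S$ be independent standard normal variables, and put

$$q(v)=2\sum_{|S|=2}g_Sv_S,\qquad l(v)=\sum_{|S|\ge2\text{ even}}c_{|S|}g_Sv_S .$$

Their maximizers $v_q$ and $v_l$ are almost surely unique up to sign. Define

$$P_\kappa=\frac{2e^{\kappa q(v_l)}}{\sum_ve^{\kappa q(v)}}\quad(0\le\kappa<\infty),\qquad P_\infty=\mathbf 1\{v_q=\pm v_l\}.$$

**THEOREM 4.** *For a random instance, under (3.1) and (3.2), the pair $(p_{\rm QA},p_{\rm SA})$ converges in distribution to $(P_\infty,P_\kappa)$. The number $\rho_k=P(P_\infty=1)$ satisfies $\rho_3=1$, and $0<\rho_k<1$ for every odd $k\ge5$.*

Suppose $k\ge5$ and each instance is run $m$ times. The limiting success count of QA equals $m$ with probability $\rho_k$, and equals $0$ otherwise. When $\kappa=0$, which includes every polynomial $R\ge N^6$, the count of SA has the unimodal limit $\mathrm{Bin}(m,2^{1-k})$. The family $P_\kappa$ connects the two patterns, since $P_\kappa\to P_\infty$ almost surely as $\kappa\to\infty$.

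### 4.2 Statistical Tests

When $\kappa=\infty$, Theorems 1 and 2 and the spin flip symmetry show that both outputs are asymptotically uniform on $\pm z(v_Q)$. This gives the following corollary.

**COROLLARY 1.** *Assume (3.1), and (3.2) with $\kappa=\infty$. Fix $n$ and $m$. Observe $n$ independent random instances, with $m$ QA outputs and $m$ SA outputs for each. The law of these data changes by $o(1)$ in total variation if the SA outputs are replaced by further independent QA outputs. Hence any test with asymptotic level $\alpha$ under the latter law has asymptotic power at most $\alpha$.*

The corollary covers tests that use the couplings, the energies and the complete output configurations. So a rejection of SA at the sweep numbers tried need not extend to larger ones, even when it holds for every polynomial $R\ge N^6$.

### 4.3 Energy Gap and Hamming Distance

On a $K$-regular instance with $N$ large, the first excited states arise from a ground state by flipping one leaf with $|h_j|=1$. The classical energy gap is therefore $2$ and the Hamming distance is $1$, whether the instance is easy or hard.

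Wang, Wu and Zou (2016) estimate these covariates from the failed runs. On a hard instance, those runs of QA end at $\pm z(v_Q)$ with high probability. By (A.1) below, these states are at distance at least $(1-o(1))N/k$ from both ground states. The example thus has hard instances with large proxy distances, while the true first excited states carry no information about hardness. Large distance alone does not cause the U-shape, because SA with $\kappa=0$ fails at equally large distances.

## 5. CONCLUDING REMARKS

In this example both methods rank the valleys by the same surrogate $Q$, and an instance is hard for QA when the surrogate picks the wrong valley. The histograms differ because QA resolves the surrogate in polynomial time, whereas SA needs stretched exponential time.

The results are asymptotic, and they concern a graph with a few vertices of high degree and a quantum system without noise. They make no claim about the Chimera graph or the device. They also show no advantage over general classical algorithms, since the instances can be solved by enumerating the $2^k$ hub states.

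Several problems remain open. We have not proved the bound of Theorem 3 for Metropolis sweeps under arbitrary schedules. We have not treated simulated quantum annealing or the rotor model of Shin et al. (2014), whose thresholds should depend on the temperature. It would be especially interesting to prove a nondegenerate zero–one law on graphs of bounded degree.

## APPENDIX: PROOFS

In Sections A.1–A.3, $K$ is fixed, the instance is $K$-regular and $N$ is large. All $o(1)$ terms are uniform over such instances. The letters $C$ and $c$ denote positive constants depending only on $k$, unless stated otherwise, and may change between occurrences.

Choose a set $\mathcal S$ of leaves that contains each type equally often and omits at most $CK\sqrt N$ leaves. By symmetry, for every function $\varphi$, the sum $\sum_{\mathcal S}\varphi(h_j(v))$ does not depend on $v$, and

$$\sum_{j\in\mathcal S}v_iJ_{ij}\varphi(h_j(v))=\frac1k\sum_{j\in\mathcal S}h_j(v)\varphi(h_j(v)),\qquad\sum_{j\in\mathcal S}h_j(v)^2=k|\mathcal S|.\tag{A.1}$$

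### A.1 Proof of Theorem 1

Put $\lambda=B/(A+B)$, $a=1-\lambda$ and $x=N\lambda^2$. Then $\mathbf H_D=(A+B)H$, where

$$H=H_0-aX,\qquad H_0=-\sum_{j=1}^N\big(a\sigma_j^x+\lambda h_j(v)\sigma_j^z\big),$$

and $X$ is the sum of $\sigma^x$ over the hubs. Note that $\|H\|\le CN$. The operator $H_0$ is block diagonal in the hub state $v$. Let

$$\omega_j(v)=\big(a^2+\lambda^2h_j(v)^2\big)^{1/2}\in\big[2^{-1/2},|h_j(v)|\big],\qquad E_v=\sum_j\omega_j(v).$$

In block $v$ we have $H_0=-E_v+G$. Here $G\ge0$, its kernel is spanned by a product unit vector $\phi_v$, and its other eigenvalues are at least $\sqrt2$. Only leaves outside $\mathcal S$ contribute to differences in $v$, so

$$|E_v-E_{v'}|\le CK\lambda^2\sqrt N=o(x).\tag{A.2}$$

We first bound the gap at the start of the evolution, by a Doeblin argument.

**LEMMA 1.** *If $x\le K_0\log N$, the two lowest eigenvalues of $H$ differ by at least $N^{-C_1}$, where $C_1=C_1(k,K_0)$.*

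**PROOF.** Here $a\ge1/2$. Expand $e^{-\tau H}$ in powers of $aX$ and apply it to a computational basis vector. The result is a nonnegative mixture, over piecewise constant hub paths $v(\cdot)$, of product vectors whose leaf factors solve

$$\xi_j'=\big(a\sigma^x+\lambda h_j(v(\tau))\sigma^z\big)\xi_j .$$

Write $\xi_j$ as a positive multiple of $|+\rangle+r_j|-\rangle$, where $|\pm\rangle$ are the eigenvectors of $\sigma^x$. Then $|r_j(0)|=1$ and

$$r_j'=-2ar_j+\lambda h_j(1-r_j^2).$$

Hence $|r_j|\le1$, and $|r_j(\tau)|\le e^{-\tau}+k\lambda$.

Take $\tau=\log N$. Every column of $e^{-\tau H}$ is then a nonnegative mixture of the entrywise nonnegative vectors

$$y=|v\rangle\otimes\bigotimes_j\big(|+\rangle+r_j|-\rangle\big),\qquad |r_j|\le\bar r=N^{-1}+k\lambda\le\tfrac12 .$$

The matrix $kNI-H$ dominates $aX$ entrywise, so $e^{-H/N}\ge e^{-k}e^{aX/N}$ entrywise. For any two vectors $y,\tilde y$ of the above form, this gives

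$$e^{-k}(2N)^{-k}e^{-2N\bar r^2}\le\langle y,e^{-H/N}\tilde y\rangle\le Ce^{N\bar r^2}.$$

Since $N\bar r^2\le C(1+x)$, the matrix $M=e^{-(2\tau+1/N)H}$ satisfies $\theta\,mm^{\top}\le M\le mm^{\top}$ entrywise, for a positive vector $m$ and some $\theta\ge N^{-C(k,K_0)}$. Thus $0\le M-\theta mm^\top\le(1-\theta)M$ entrywise. As $mm^\top$ has rank one, the second eigenvalue of $M$ is at most $(1-\theta)\|M\|$. The gap of $H$ is therefore at least $\theta/(2\tau+1)$. ∎

From now on let $x\ge K_0\log N$. We write $\eta$ for error terms of the form $CNe^{-cx}$, and fix $K_0=K_0(k)$ so large that all of them are at most $N^{-2}$.

Let $\bar u_i(s)=\sum_{\mathcal S}J_{ij}s_j$. By (A.1) and $h_j^2\ge\omega_j$,

$$\langle\phi_v,v_i\bar u_i\phi_v\rangle=\lambda\sum_{\mathcal S}\frac{v_iJ_{ij}h_j}{\omega_j}\ge\frac{\lambda N}{2k}.\tag{A.3}$$

In block $v$, the operator $H_0+\mu v_i\bar u_i$ is again a sum of one-qubit operators. Using $(\omega^2+d)^{1/2}\le\omega+d/(2\omega)$, its lowest eigenvalue is at least $-E_v+\mu\lambda N/(2k)-N\mu^2$. Take $\mu=\lambda/(4k)$, and put $w=\lambda N/(8k)$ and $c_1=1/(32k^2)$. We obtain

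$$\langle f,Gf\rangle\ge c_1x\|f\|^2\quad\text{for $f$ in block $v$ supported on }\{v_i\bar u_i\le w\}.\tag{A.4}$$

Define the valley $\Omega_v=\{(v',s):v_i\bar u_i(s)>0\text{ for all }i\}$, in which the hub state $v'$ is unrestricted. Let $H^v$ be the restriction of the matrix $H$ to $\Omega_v$, and let $\partial=\{\min_i|\bar u_i|\le2\}$. Every nonzero entry of $H$ that joins a valley to its complement has both ends in $\partial$. Configurations in no valley also lie in $\partial$.

The next estimate is of the type introduced by Agmon (1982), and our use of it follows the multiple-well method of Helffer and Sjöstrand (1984).

**LEMMA 2.** *Let $\tilde H$ be $H$ or some $H^v$, and let $e\le1-\min_vE_v$. Put $g=\exp\{c_2\lambda(w-|\bar u_i|)_+\}$, where $c_2=\sqrt{c_1}/8$. Then every real vector $f$ satisfies*

$$\|gf\|\le2\|f\|+\|g(\tilde H-e)f\|.$$

**PROOF.** Let $g_0=g-1$ and $F=(\tilde H-e)f$. Write $z^j$ for the configuration $z$ with leaf $j$ flipped, and extend $f$ by zero where necessary. Then

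$$\langle g_0f,(\tilde H-e)g_0f\rangle=\langle g_0f,g_0F\rangle+\frac a2\sum_{z,j}\big(g(z)-g(z^j)\big)^2f(z)f(z^j).$$

By (A.2) and (A.4), the left side is at least $\frac12c_1x\|g_0f\|^2$. Since $|g(z)-g(z^j)|\le4c_2\lambda g(z)$, the last term is at most

$$8c_2^2x\|gf\|^2\le\tfrac14c_1x\big(\|g_0f\|^2+\|f\|^2\big).$$

As $c_1x\ge4$, we get $\|g_0f\|^2\le\|f\|^2+\|g_0f\|\,\|gF\|$. Hence $\|g_0f\|\le\|f\|+\|gF\|$. ∎

On $\{|\bar u_i|\le2\}$ we have $g\ge ce^{cx}$. So every unit eigenvector $f$ of $\tilde H$ with eigenvalue at most $1-\min_vE_v$ satisfies

$$\|\mathbf 1_\partial f\|\le Ce^{-cx}.\tag{A.5}$$

Let $e_v$ be the lowest eigenvalue of $H^v$, with real unit eigenvector $\psi_v$.

**LEMMA 3.** (i) *We have $-C/x\le e_v+E_v\le\eta$, and the second eigenvalue of $H^v$ is at least $-E_v+5/4$. The part of $\psi_v$ outside block $v$ has norm at most $C/x$.*

(ii) *We have $e_v-e_{v'}=E_{v'}-E_v+O(K\lambda^2\sqrt N/x^2)$.*

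**PROOF.** (i) Under the measurement law of $\phi_v$ the leaves are independent. By (A.3) and Hoeffding's inequality, the part of $\phi_v$ outside $\Omega_v$ has norm at most $Ce^{-cx}$. Since $\langle\phi_v,H\phi_v\rangle=-E_v$, restricting $\phi_v$ to $\Omega_v$ gives $e_v\le-E_v+\eta$.

Write a vector on $\Omega_v$ as $f=f_0+f_1$, with $f_0$ in block $v$. In any other block $v'$, some $v_i'\bar u_i$ is negative throughout $\Omega_v$, so (A.4) applies. Also $\langle f,Xf\rangle\le2k\|f_0\|\|f_1\|+k\|f_1\|^2$. With (A.2), this yields

$$\langle f,(H^v+E_v)f\rangle\ge\langle f_0,Gf_0\rangle+\tfrac12c_1x\|f_1\|^2-\frac Cx\|f_0\|^2 .$$

Taking $f=\psi_v$ gives the lower bound on $e_v$ and the norm bound. For $f\perp\phi_v$ the right side is at least $(\sqrt2-C/x)\|f\|^2$, which bounds the second eigenvalue.

(ii) Part (i) holds, with the same proof and the same $x$, for each subsystem consisting of the hubs, $\mathcal S$ and some further leaves. With $\mathcal S$ alone, all $H^v$ are unitarily equivalent, by flipping hubs and permuting the leaf types accordingly.

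Now add the other leaves one at a time. Adding leaf $j$ adds to $H^v$ the two operators

$$-\big(a\sigma_j^x+\lambda h_j(v)\sigma_j^z\big)\qquad\text{and}\qquad W=-\lambda\big(h_j(\cdot)-h_j(v)\big)\sigma_j^z .$$

Let $\xi$ be the ground state of the first, and take the trial vector $f=\psi_v\otimes\xi$. Without $W$, it is an eigenvector with eigenvalue $e_v-\omega_j(v)$. The operator $W$ vanishes in block $v$, and $|\langle\xi,\sigma^z\xi\rangle|\le C\lambda$. Hence both $|\langle f,Wf\rangle|$ and $\|Wf\|^2$ are at most $C\lambda^2/x^2$.

Let $\epsilon_0$ and $\epsilon_1$ be the two lowest eigenvalues of the enlarged operator, and let $\bar\epsilon$ be its mean in the state $f$. Part (i) gives $\epsilon_1-\bar\epsilon\ge1$. The polynomial $(y-\epsilon_0)(y-\epsilon_1)$ is nonnegative on the spectrum, which gives Temple's inequality

$$0\le\bar\epsilon-\epsilon_0\le\frac{\|Wf\|^2}{\epsilon_1-\bar\epsilon}.$$

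Thus $\epsilon_0=e_v-\omega_j(v)+O(\lambda^2/x^2)$. Summing over the at most $CK\sqrt N$ added leaves proves (ii). ∎

Call a vector *even* if it is invariant under flipping all spins. The evolution stays in the even subspace. Take $\psi_{-v}$ to be the flip of $\psi_v$, and put $\Psi=(\psi_{v_Q}+\psi_{-v_Q})/\sqrt2$.

**LEMMA 4.** *There is $\lambda_0=\lambda_0(k,K)>0$ such that, for $\lambda\le\lambda_0$ and $x\ge K_0\log N$, the gap of $H$ in the even subspace is at least $N^{-1/2}/4$. Its ground state is within $\eta\sqrt N$ of $\pm\Psi$.*

**PROOF.** For $\lambda\le1/2$ we have $\omega_j=a+\lambda^2h_j^2/(2a)+O(\lambda^4)$. By regularity and Lemma 3(ii), every $v\ne\pm v_Q$ satisfies

$$e_v-e_{v_Q}\ge\lambda^2\sqrt N\Big(\frac1{2K}-CK\lambda^2-\frac{CK}{x^2}\Big)\ge\frac{x}{4K\sqrt N}\ge N^{-1/2}=:\gamma,$$

provided $\lambda_0$ is small. So all eigenvalues of the $H^v$, apart from $e_{v_Q}=e_{-v_Q}$, are at least $e_{v_Q}+\gamma$.

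Let $f$ be an even unit eigenvector of $H$ with eigenvalue $e\le e_{v_Q}+\gamma/2$. By (A.5), $\|(H^v-e)\mathbf 1_{\Omega_v}f\|\le\eta$ for every $v$, and the part of $f$ in no valley has norm at most $\eta$. Hence $f$ is within $\eta/\gamma$ of the span of $\psi_{\pm v_Q}$. Being even, it is that close to a multiple of $\Psi$. Two orthogonal unit vectors cannot both have this property.

On the other hand, (A.5) gives $\|(H-e_{v_Q})\Psi\|\le\eta$. So some even eigenvector has eigenvalue within $\eta$ of $e_{v_Q}$. Both claims follow. ∎

To finish, we use the usual integration by parts behind the adiabatic theorem (see Jansen, Ruskai and Seiler, 2007). Constant factors may now depend on $A$ and $B$.

Let $\tilde H(t)$ be the restriction of $\mathbf H_D(t)$ to a fixed subspace. Suppose it has a real unit ground state $\psi$, with eigenvalue $e$ and gap at least $\gamma\le1$. Let $\chi\perp\psi$ solve $(\tilde H-e)\chi=\psi'$. Differentiating the eigenvalue equation and the resolvent gives $\|\chi\|+\|\chi'\|\le CN^2\gamma^{-3}$.

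Substitute $e^{-\mathrm it_f\int e}(\psi+\mathrm i\chi/t_f)$ into the Schrödinger equation. Up to a phase, the residual is

$$-\chi'/t_f-(\mathbf H_D-\tilde H)(t_f\psi+\mathrm i\chi).$$

By unitarity, a solution started at $\psi$ follows $\psi$, up to a phase, with error at most

$$\frac{CN^2}{\gamma^3t_f}+\sup_t\Big\{t_f\|(\mathbf H_D-\tilde H)\psi\|+\|(\mathbf H_D-\tilde H)\chi\|\Big\}.\tag{A.6}$$

Until $\lambda$ reaches $\lambda_0$, apply (A.6) to the even subspace, where the supremum vanishes. The ground state of $H$ is positive, and hence even. By Lemmas 1 and 4, the state at $\lambda_0$ is within $N^C/t_f+e^{-c_KN}$ of $\Psi$, up to a phase.

From then on, apply (A.6) to each of the valleys $\Omega_{\pm v_Q}$. Their gaps are bounded below by Lemma 3, and $x\ge\lambda_0^2N$. Lemma 2 gives $\|g\psi\|\le2$. The weight $g$ changes by a bounded factor under one flip, so $\|g(\tilde H'-e')\psi\|\le CN$. Apply Lemma 2 successively to

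$$(\tilde H-e)\psi'=-(\tilde H'-e')\psi\qquad\text{and}\qquad(\tilde H-e)\chi=\psi'.$$

This gives $\|g\psi'\|+\|g\chi\|\le CN$. So $\psi$ and $\chi$ are both exponentially small on $\partial$, and the supremum in (A.6) is at most $(1+t_f)e^{-c_KN}$.

At $\lambda=1$ the matrix $H^v$ is diagonal. The configuration $z(v)$ belongs to $\Omega_v$ by (A.3) and has energy $-E_v$, so it is the ground state of $H^v$ by Lemma 3. The final state is therefore within $N^C/t_f+2(1+t_f)e^{-c_KN}$ of the span of the basis vectors $z(v_Q)$ and $z(-v_Q)$. The theorem is trivial for $t_f<1$, and otherwise follows after adjusting the constants. ∎

### A.2 Proof of Theorem 2

Let $\pi$ be the Boltzmann law at inverse temperature $\beta$, and let $\bar\pi$ be its hub marginal. Given the hubs, the leaves are independent with means $\tanh\beta h_j$, and $\bar\pi(v)\propto\prod_j\cosh\beta h_j(v)$. Hence, for $\beta\le1$,

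$$\log\frac{\bar\pi(v)}{\bar\pi(v')}=\frac{\beta^2}2\big(Q(v)-Q(v')\big)+O(K\beta^4\sqrt N)=O(K\beta^2\sqrt N).\tag{A.7}$$

Let $\Pi_z$ denote conditional expectation under $\pi$ given all spins except spin $z$. Put $\mathcal E(f)=\sum_z\|f-\Pi_zf\|^2$, with norms in $L^2(\pi)$, and $\bar f(v)=\pi(f\mid v)$. The Efron–Stein inequality, applied given $v$, yields $\|f-\bar f\|^2\le\mathcal E(f)$.

The next two lemmas give matching estimates for the rate at which hubs flip. The first uses an overlap argument, as in Madras and Randall (2002).

**LEMMA 5.** *For $\beta\le1$ and $x=N\beta^2$, we have $\operatorname{Var}_\pi f\le\Lambda\,\mathcal E(f)$, where $\Lambda=C\exp(x/2+CK\sqrt x)$.*

**PROOF.** It suffices to bound $(\bar f(v)-\bar f(v'))^2$ when $v$ and $v'$ differ only at hub $i$. Let

$$Z=\sum_s\min\{\pi(s|v),\pi(s|v')\},$$

and let $\varrho(s)$ be the summand divided by $Z$. The difference $\bar f(v)-\bar f(v')$ is the sum of the $\varrho$-means of

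$$\bar f(v)-f(v,s),\qquad f(v,s)-f(v',s),\qquad f(v',s)-\bar f(v').$$

By Jensen's inequality, the squares of the first and third means are at most $\|f-\bar f\|^2/(Z\min\bar\pi)$. The square of the second is at most $2\|f-\Pi_if\|^2/(Z\min\bar\pi)$. By (A.7), $\min\bar\pi\ge ce^{-CK\sqrt x}$. It remains to bound $Z$ from below.

Let $\pi^0$ be the product law of the leaves in the fields $h_j^0=(h_j(v)+h_j(v'))/2$. Since $(\log\cosh)''\le1$,

$$\sqrt{\pi(s|v)\pi(s|v')}=\pi^0(s)\prod_j\frac{\cosh\beta h_j^0}{\sqrt{\cosh\beta(h_j^0+1)\cosh\beta(h_j^0-1)}}\ge e^{-x/2}\pi^0(s).$$

Put $\ell=\log\{\pi(s|v)/\pi(s|v')\}=2\beta v_iu_i+O(K\beta^2\sqrt N)$. Then

$$Z\ge e^{-x/2}\,\pi^0\big(e^{-|\ell|/2}\big)\ge e^{-x/2-\pi^0(|\ell|)/2}.$$

Under $\pi^0$, the variance of $u_i$ is at most $N$. Its mean is $O(K\beta\sqrt N)$, because $h^0_j$ does not involve $J_{ij}$ and the contributions from $\mathcal S$ cancel. So $\pi^0(|\ell|)\le CK\sqrt x$. ∎

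**LEMMA 6.** *Let $N^{-1/2}\le\beta_0\le\beta$ with $\beta_0=o(1)$. Suppose that hub $i$ has spin $v_i$, and that the leaves are independent with means within $1/N$ of $\tanh\beta h_j(v)$. Then an update at inverse temperature $\beta$ flips hub $i$ with probability at most $\exp\{-(1-o(1))N\beta_0^2/2\}$.*

**PROOF.** We have $\tanh\beta\le|\tanh\beta h_j|\le k\tanh\beta$. So (A.1) gives

$$v_i\,\mathrm Eu_i\ge\frac{1-o(1)}k\sum_{\mathcal S}h_j\tanh\beta h_j\ge\frac{1-o(1)}k\sum_{\mathcal S}h_j\tanh\beta_0h_j=(1-o(1))N\beta_0 .$$

Under either rule, the conditional flip probability is at most $\min(1,e^{-2\beta v_iu_i})\le e^{-\beta_0v_iu_i}$. By Hoeffding's lemma, the mean of this bound is at most $\exp(-\beta_0v_i\mathrm Eu_i+N\beta_0^2/2)$. ∎

*Step 1: distance from equilibrium.* We follow the $L^2$ approach of Holley and Stroock (1988). Put $\delta=\beta_*/R\le N^{-5}$. Let $\pi_r$ be the Boltzmann law at $\beta_r$, and let $\mu_r$ be the law after sweep $r$. Define

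$$D_r=\|\mu_{r-1}/\pi_r\|^2_{L^2(\pi_r)}.$$

Then $D_1=1+o(1)$. Fix $r$ with $\beta=\beta_r\le1$, and put $f=\mu_r/\pi_r$.

An update of spin $z$ is reversible. It fixes $\Pi_zf_0$ for any density $f_0$, and multiplies $f_0-\Pi_zf_0$ by a factor that depends on the other spins. The factor is $0$ for the heat-bath rule and $-e^{-2\beta|\text{local field}|}$ for the Metropolis rule. Its modulus is at most $e^{-2\beta}$, because the local fields are nonzero integers.

Let $d_z=\|f_0-\Pi_zf_0\|$, where $f_0$ is the density just before the update of $z$ in sweep $r$. That update lowers the squared norm by at least $c\beta d_z^2$, and moves the density by at most $2d_z$. Hence $\|f-\Pi_zf\|\le3\sum_{z'}d_{z'}$, and

$$\|f\|^2\le D_r-c\beta N^{-2}\mathcal E(f).\tag{A.8}$$

Write $U=\mathbf H_I^c$. Since $\pi_r/\pi_{r+1}=1+\delta(U-\pi_rU)+O(\delta^2N^2)$,

$$D_{r+1}\le\|f\|^2+\delta\operatorname{Cov}_{\pi_r}(f^2,U)+C\delta^2N^2D_r.\tag{A.9}$$

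We bound the covariance in two ways. First, write $f^2-1=(f+1)(f-1)$ and use Lemma 5. This gives the bound $CN\sqrt{D_r\Lambda\mathcal E(f)}$.

Second, the conditional mean $\bar U(v)=-\sum_jh_j\tanh\beta h_j$ varies by at most $CK\beta\sqrt N$, and

$$\pi_r\big(f^2(U-\bar U)\big)=\pi_r\big((f^2-\bar f^2)(U-\bar U)\big)\le CN\sqrt{D_r\mathcal E(f)}.$$

This gives the bound $CK\beta\sqrt N D_r+CN\sqrt{D_r\mathcal E(f)}$.

Insert (A.8) and each bound into (A.9), maximize over the value of $\mathcal E(f)$, and use $\beta=r\delta$. We obtain

$$\log(D_{r+1}/D_r)\le C\delta N^4\Lambda/r,\tag{A.10}$$

$$\log(D_{r+1}/D_r)\le CK\delta\beta_r\sqrt N+C\delta N^4/r.\tag{A.11}$$

*Step 2: the law at the freezing time.* Fix $\varepsilon\in(0,1)$. Let $r_\pm$ be the first sweep with $N\beta_r^2\ge(2\pm\varepsilon)\log R$, and let $\beta_\pm$ be its inverse temperature. Then $\beta_\pm\to0$ and $N\beta_\pm^2=(2\pm\varepsilon+o(1))\log R$. The last terms in (A.11) sum to at most $CN^5(1+\log R)/R=o(1)$.

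If $\kappa=0$, use (A.11) for all $r<r_+$. If $\kappa>0$, use (A.10) for $r<r_-$ and (A.11) for $r_-\le r<r_+$. In this case $\Lambda\le R^{1-\varepsilon/2+o(1)}$ for $r<r_-$, and $\log R\gg\log N$, so the terms (A.10) sum to $o(1)$. In both cases, $D=\|\mu_{r_+}/\pi_{r_+}\|^2_{L^2(\pi_{r_+})}$ satisfies

$$\log D\le CK\varepsilon\frac{\log R}{\sqrt N}+o(1).\tag{A.12}$$

Suppose $\kappa<\infty$. Then (A.12) and (A.7) show that the hub marginal of $\mu_{r_+}$ is within total variation distance $O(\sqrt\varepsilon)+o(1)$ of $\nu_R$. The implied constant depends only on $k$, $K$ and $\kappa$.

Suppose $\kappa=\infty$. By (A.7) and regularity,

$$\pi_{r_+}(v\ne\pm v_Q)\le C\exp\{-\log R/(2K\sqrt N)\}.$$

For small $\varepsilon$, (A.12) and the Cauchy–Schwarz inequality give $\mu_{r_+}(v\neq\pm v_Q)\to0$. By spin flip symmetry, the hub marginal is asymptotically uniform on $\pm v_Q$. The same is true of $\nu_R$.

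*Step 3: no later hub flips.* First start the remaining sweeps from $\pi_{r_+}$. Until a hub flips, the chain agrees with the chain whose hubs are held fixed. In the latter chain the leaves are independent given $v$. The deviation $\Delta_r$ of the mean of leaf $j$ from $\tanh\beta_rh_j$, after sweep $r$, satisfies

$$|\Delta_r|\le e^{-2\beta_+}\big(|\Delta_{r-1}|+k\delta\big),\qquad\Delta_{r_+}=0.$$

Hence $|\Delta_r|\le k\delta\sqrt N$, and Lemma 6 applies at every hub update with $\beta_0=\beta_+$. The probability that any hub flips is at most $kR\cdot R^{-1-\varepsilon/2+o(1)}\le R^{-\varepsilon/4}$.

Starting from $\mu_{r_+}$ instead, this probability is at most $(DR^{-\varepsilon/4})^{1/2}$. It tends to zero by (A.12).

Finally, after its last update, each leaf disagrees with its local field with probability at most $e^{-2\beta_*}\le N^{-2}$, whatever its previous state. So the output equals $z(v)$ with probability $1-o(1)$, where $v$ is the hub state after sweep $r_+$. Letting $\varepsilon\to0$ completes the proof. ∎

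### A.3 Proof of Theorem 3

We may assume that $K\log(NR)/\sqrt N$ is below a small constant depending on $k$, since otherwise the claim is trivial. The hub states after successive sweeps form a Markov chain, started from the uniform law, with kernels

$$T(v,v')=\sum_s\pi(s|v)\pi(v'|s).$$

Define $\beta_0$ by $N\beta_0^2=3\log(NR)$. By Lemma 6, a sweep with $\beta_r>\beta_0$ changes the hub state with probability at most $k/(NR)$. Deleting all such sweeps changes the final law by at most $k/N$.

Put $M=2^k$. By (A.7), every remaining sweep satisfies $\max\bar\pi/\min\bar\pi\le1+\alpha$, where $\alpha=CK\log(NR)/\sqrt N\le1/(2M)$. We claim that the hub law $\mu$ always satisfies

$$\mu(S)\le\varphi(|S|)\quad\text{for all sets $S$ of hub states},\qquad\varphi(y)=\frac yM+\alpha y(M-y).\tag{A.13}$$

This holds initially. For the induction step, fix $S$, and put $y(s)=\pi(v\in S\mid s)$ and $w(v)=T(v,S)=\pi(y\mid v)$. With $F=\pi(y(1-y))$, we have

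$$\sum_{v\notin S}\bar\pi(v)w(v)=\sum_{v\in S}\bar\pi(v)(1-w(v))=F\le\sum_v\bar\pi(v)w(v)(1-w(v)),\tag{A.14}$$

where the inequality is Jensen's.

Let $\zeta$ be uniform on $[0,1]$, and let $n_\zeta=\#\{v:w(v)>\zeta\}$. The indicators in this count are nonnegatively correlated. Hence

$$\operatorname{Var}n_\zeta\ge\sum_vw(v)(1-w(v))\ge F/\max\bar\pi .$$

Also, $\mathrm En_\zeta-|S|$ is the difference of $\sum_{v\notin S}w(v)$ and $\sum_{v\in S}(1-w(v))$. By (A.14), both sums lie between $F/\max\bar\pi$ and $F/\min\bar\pi$. Therefore

$$\big|\mathrm En_\zeta-|S|\big|\le\alpha\operatorname{Var}n_\zeta .$$

Since $\varphi$ is quadratic and $|\varphi'|\le1$ on $[0,M]$,

$$(\mu T)(S)=\mathrm E\,\mu\{v:w(v)>\zeta\}\le\mathrm E\varphi(n_\zeta)=\varphi(\mathrm En_\zeta)-\alpha\operatorname{Var}n_\zeta\le\varphi(|S|).$$

This proves (A.13). Applying it to a single state and to its complement proves the theorem. ∎

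### A.4 Proof of Theorem 4

For nonempty $S$, the variables $N^{-1/2}\sum_j\prod_{i\in S}J_{ij}$ converge jointly to the $g_S$ by the central limit theorem. The centered type counts are linear combinations of these variables, multiplied by $\sqrt N$. Moreover,

$$N^{-1/2}\big(Q-kN,\ L-c_0N\big)\to(q,l)\quad\text{in distribution}.$$

If $h$ is a sum of $k$ independent uniform signs, then $k(k-1)c_2=\operatorname{Cov}(|h|,h^2)>0$. So for $v'\ne\pm v$, both $q(v)-q(v')$ and $l(v)-l(v')$ are nondegenerate normal variables. This proves that the maximizers are unique up to sign, and also proves the claim about regularity in Section 2.1.

On $K$-regular instances, Theorems 1 and 2 give

$$p_{\rm QA}=\mathbf 1\{v_Q=\pm v_L\}+o(1),\qquad p_{\rm SA}=2\nu_R(v_L)+o(1).$$

The joint limit follows from the continuous mapping theorem, on letting $K\to\infty$.

Write $l=c_2q/2+l_1$, where $l_1$ collects the terms with $|S|\ge4$ and is independent of $q$. If $k=3$, then $l_1=0$ and $\rho_3=1$.

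If $k\ge5$, then $|h|$ is not an affine function of $h^2$, because the points $(1,1)$, $(9,3)$ and $(25,5)$ are not collinear. So $l_1$ is almost surely nonconstant. The maximizers agree when $q$ has a strict maximum up to sign and $l_1$ is sufficiently small. To make them disagree, fix a nonconstant $l_1$ and a state $v^0$ at which it is not maximal. Then take $q$ to be a small positive multiple of $(\sum_iv_i^0v_i)^2-k$. Each outcome persists on an open set of values of $(g_S)$, and so has positive probability. Hence $0<\rho_k<1$. ∎
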